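# A sharp smoothness threshold for conditional quantile estimation with covariate-dependent random truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a $\beta$-Hölder conditional quantile curve on $[0,1]^d$ from left-truncated data. The truncation variable is independent of the response only conditionally on the covariate. The conditional laws of the response and of the truncation variable are Hölder in the covariate, with exponents $s_1$ and $s_2$ respectively, where $0<s_2\le s_1\le1$. We assume a Woodroofe-type integrability condition, and two-sided bounds on the covariate density and on the conditional density near the quantile. If $s_1+s_2>\beta d/(2\beta+d)$, an explicit estimator attains the complete-data rate $(\log n/n)^{\beta/(2\beta+d)}$ uniformly and almost surely. With undersmoothing, it is asymptotically normal at interior points where these densities are continuous. If $s_1+s_2<\beta d/(2\beta+d)$ and the constants defining the model are large enough, every estimator loses a power of $n$ in the worst case.

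*AMS subject classifications:* 62G05, 62G20

*Keywords:* Asymptotic normality; Minimax rate; Quantile function; Truncated data

## 1. Introduction

This paper deals with conditional quantiles of a left-truncated response when the truncation mechanism varies, possibly irregularly, with the covariate.

Let $Y$ be a lifetime, $X\in[0,1]^d$ a covariate and $T$ an entry time. A subject is recorded only if $T\le Y$, and $n$ subjects are recorded. Write $F(\cdot|x)$ and $G(\cdot|x)$ for the conditional distribution functions of $Y$ and $T$ before selection. For a fixed $p\in(0,1)$, the target is
$$\xi(x)=\inf\{y:F(y|x)\ge p\}.$$

With complete data, the optimal uniform rate for a $\beta$-smooth regression curve is $(\log n/n)^{\beta/(2\beta+d)}$ (Stone [15]). Chaudhuri [2] developed local polynomial estimators of smooth quantile curves.

Under truncation, Lemdani, Ould-Saïd and Poulin [9] proved that a kernel estimator with Lynden-Bell weights is asymptotically normal and has uniform error
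$$O\Big(\max\Big\{\sqrt{\log n/(nh^d)},\,h^2\Big\}\Big)\quad\text{a.s.}\tag{1}$$
They assume that $T$ is independent of $(X,Y)$, that the joint density of $(X,Y)$ is $C^2$, and that the support of $T$ starts strictly before that of $Y$. Extensions cover mixing observations [11] and functional covariates [3].

Dependence of $T$ on $X$ is allowed by the conditional product-limit estimator of Iglesias-Pérez and González-Manteiga [6] and by its quantiles [5]. That theory asks for two derivatives in $x$ of the underlying distributions. For marginal parameters, Wang, Ying and Xu [16] obtained doubly robust estimators, which need only a product of two estimation errors to be small.

We require smoothness of order $\beta$ for the curve $\xi$ alone. The covariate density may be discontinuous, and the supports of $T$ and $Y$ may start at the same point. The laws $F(\cdot|x)$ and $G(\cdot|x)$ are Hölder in $x$, with exponents $s_1$ and $s_2$ such that $0<s_2\le s_1\le 1$. Under the assumptions of Section 4, the complete-data rate is attained above the threshold
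$$s_1+s_2=\frac{\beta d}{2\beta+d}.\tag{2}$$
Below it, that rate is unattainable in the minimax sense once the constant defining the model is large enough.

Take $\beta=2$, as in [9], and $s_1=s_2=s$. The condition is then $s>d/(d+4)$, so less than one derivative suffices in every dimension. Inserting the usual rates $n^{-s/(2s+d)}$ in a product condition would require $s>d/(d+2)$.

The value (2) is also the threshold for heterogeneous treatment effects found by Kennedy [7] and Kennedy et al. [8], whose work suggested the question. We borrow several ideas:

- undersmoothing to obtain a product of biases (Newey and Robins [10]);
- the correction produced by estimated inverse weights (Hirano et al. [4]);
- hazard-based equations for quantiles (Peng and Huang [12]);
- random-sign mixtures and sparse designs in lower bounds [8,13,14].

The difficulty specific to truncation is that there is a continuum of risk sets, which become empty near the origin. We handle it with cells whose size depends on the time of the event. As far as we know, the threshold has not been established before for truncated data.

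Section 2 describes the model and Section 3 the estimator. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6.

## 2. Background for covariate-dependent truncation

Throughout, $T$ and $Y$ are independent given $X$, and $F(\cdot|x)$ has a density $f(\cdot|x)$. The observations $O_i=(X_i,Y_i,T_i)$, $1\le i\le n$, are iid with the law of $(X,Y,T)$ given $T\le Y$. Let $v^*$ be the density of $X_1$, and put $\alpha(x)=\int G(y|x)f(y|x)\,dy$.

Subject $i$ is at risk at time $y$ when $R_i(y):=\mathbf 1\{T_i\le y\le Y_i\}$ equals one. Define
$$C(y|x)=\mathbb E[R_1(y)|X_1=x]=\frac{G(y|x)\{1-F(y|x)\}}{\alpha(x)},\qquad \bar C(y)=\mathbb E R_1(y).$$
Let $\lambda=f/(1-F)$ be the conditional hazard and $\Lambda=-\log(1-F)$ the cumulative hazard. Given $X_1=x$, the variable $Y_1$ has density $\lambda(\cdot|x)C(\cdot|x)$. Under the assumptions below it follows that
$$\mathbb E\Big[\frac{\mathbf 1\{Y_1\le t\}}{C(Y_1|X_1)}\,\Big|\,X_1=x\Big]=\Lambda(t|x),\qquad \Lambda(\xi(x)|x)=q:=-\log(1-p).\tag{3}$$

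We write $|x|$ for the maximum norm on $\mathbb R^d$, and $\|g\|_H=\sup_H|g|$.

## 3. Cumulative hazard and quantile estimators

Let the bandwidth $h=h_n$ be a power of $1/2$, let $u_n>0$ be a trimming level, and put $k=(\log n)^{13}$.

Set aside the last $\lceil n/\log n\rceil$ observations, and let $\bar C_n(y)$ be the proportion of them at risk at $y$. In the estimator, all further sums and counts run over the remaining observations.

Put $S=\{y:\bar C_n(y)\ge u_n\}$. For $y\in S$, let $\delta(y)$ be the smallest power of $1/2$ such that
$$n\,\delta(y)^d\,\bar C_n(y)\ge k .$$
The *cell* $Q(x,y)$ is the dyadic cube of side $\delta(y)$ containing $x$. Define $\delta_*$ like $\delta(y)$, with $u_n$ in place of $\bar C_n(y)$. Then $\delta(y)\le\delta_*$, and Assumption A5 below gives $\delta_*/h\to0$.

We estimate the weight $1/C(Y_i|X_i)$ in (3) by
$$W_i=\frac{\#\{j:X_j\in Q(X_i,Y_i)\}}{\#\{j:X_j\in Q(X_i,Y_i),\ R_j(Y_i)=1\}}\quad\text{if }Y_i\in S,$$
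and by $W_i=0$ otherwise. The denominator includes $j=i$.

Let $\ell=\lceil\beta\rceil-1$. Fix a power of two $D$ with the following property: when a cube is cut into $D^d$ equal subcubes, the oscillation on each subcube of any polynomial of degree at most $\ell$ is at most half its supremum norm on the cube. Such a $D$ exists by equivalence of norms, and $D=4$ works for $\beta\le2$.

A *window* is a cube of side $h$ in $[0,1]^d$ with vertices in $\delta_*\mathbb Z^d$. Its $D^d$ subcubes are its *bins*. For every $y\in S$, each bin is a union of cells. For a bin or window $H$ containing $N_H$ of the $X_i$, and a function $g$, set
$$\hat\Lambda_H(g)=\frac1{N_H}\sum_{i:X_i\in H}W_i\,\mathbf 1\{Y_i\le g(X_i)\}\qquad(0/0=0).$$
This quantity is nondecreasing in $g$.

Given $x$, let $H_x$ be a window whose centre is nearest to $x$ in each coordinate. It contains $x$. Let $\hat g_x$ minimize
$$\sum_{H\text{ bin of }H_x}\{\hat\Lambda_H(g)-q\}^2\tag{4}$$
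over polynomials $g$ of degree at most $\ell$. The criterion takes finitely many values, and any minimizer may be used. The quantile estimator is
$$\hat\xi_n(x)=\hat g_x(x).$$

## 4. Assumptions and main results

Fix $\beta>0$, $0<s_2\le s_1\le1$ and $M\ge1$. The following conditions are required for all $x,x'\in[0,1]^d$ and $y\in\mathbb R$.

**A1** $1/M\le v^*(x)\le M$.

**A2** The curve $\xi$ is of class $C^\ell$, and its partial derivatives of order $\ell$ are Hölder with exponent $\beta-\ell$ and constant $M$. Moreover $1/M\le f(y|x)\le M$ when $|y-\xi(x)|\le1/M$.

**A3** For some function $L$,
$$f(y|x)\le L(y),\qquad |f(y|x)-f(y|x')|\le L(y)|x-x'|^{s_1},$$
$$|G(y|x)-G(y|x')|\le M\,G(y|x')\,|x-x'|^{s_2}.$$

**A4** $\int L(y)/G(y|x)\,dy\le M$, with $0/0=0$.

**A5** For some $\varepsilon>0$, $n^{\varepsilon}\le nh^d\le n^{1-\varepsilon}$. Moreover $(nh^d)^{-1/2}\le u_n\le\{\log n/(nh^d)\}^{1/2}$.

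Let $\mathcal P$ be the class of laws satisfying A1–A4, and put
$$\rho=\frac{\beta}{2\beta+d},\qquad \sigma=\frac{s_1+s_2}{d},\qquad b_n=(k/n)^{\min(\sigma,1)} .$$
The threshold (2) is $\sigma=\rho$.

**Remark 1.** Assumption A4 is an envelope version of Woodroofe's condition $\int dF/G<\infty$ [17]. It allows unbounded weights. The function $L$ may depend on the law, and the estimator uses none of $L,M,s_1,s_2$.

The first result concerns the cumulative hazard. Write
$$\Lambda_H(g)=\mathbb E[\Lambda(g(X_1)|X_1)\,|\,X_1\in H].$$

**Proposition 1.** *Under A1–A5 there is a constant $K$ such that the following holds for large $n$, uniformly over $\mathcal P$. For each bin $H$ and each Borel function $g$ with $\|g-\xi\|_H\le1/(4M)$, with probability at least $1-n^{-4}$,*
$$|\hat\Lambda_H(g)-\Lambda_H(g)|\le K\Big\{\frac{\log n}{nh^du_n}+b_n+(k/n)^{s_2/d}\|g-\xi\|_H\Big\}.$$

**Theorem 1.** *Assume A1–A5 and take $u_n=\{\log n/(nh^d)\}^{1/2}$. There is a constant $K$ such that, for large $n$,*
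$$\sup_{\mathcal P}\ \mathbb P\Big\{\sup_{x\in[0,1]^d}|\hat\xi_n(x)-\xi(x)|>K\Big(\sqrt{\frac{\log n}{nh^d}}+h^\beta+b_n\Big)\Big\}\le n^{-2}.$$
*In particular, if $\sigma>\rho$ and $h\asymp(\log n/n)^{1/(2\beta+d)}$, then*
$$\sup_{x\in[0,1]^d}|\hat\xi_n(x)-\xi(x)|=O\big((\log n/n)^{\rho}\big)\quad\text{a.s.}$$

For the limit law, let $U$ be the vector of monomials of degree at most $\ell$, starting with the constant. Map the window affinely onto $[-\frac12,\frac12]^d$, and let $\bar U_H$ be the Lebesgue average of $U$ over the image of the bin $H$. The matrix $\Gamma=D^{-d}\sum_H\bar U_H\bar U_H^\top$ is invertible by the choice of $D$. Put $\kappa=(\Gamma^{-1})_{11}$, which equals $1$ for $\beta\le2$, and
$$V(x)=\int_{-\infty}^{\xi(x)}\frac{\lambda(y|x)}{C(y|x)}\,dy .$$

**Theorem 2.** *Assume A1–A5, take $u_n=(nh^d)^{-1/2}$, and suppose that $nh^d(h^{2\beta}+b_n^2)\to0$. Let $x\in(0,1)^d$ be such that $v^*$ is continuous at $x$ and $(z,y)\mapsto f(y|z)$ is continuous at $(x,\xi(x))$. Then*
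$$\sqrt{nh^d}\,\{\hat\xi_n(x)-\xi(x)\}\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \frac{\kappa\,(1-p)^2\,V(x)}{v^*(x)\,f^2(\xi(x)|x)}\Big).$$

**Remark 2.** When $\sigma>\rho$, the additional bandwidth condition reduces to $nh^{2\beta+d}\to0$. For $\beta=2$ this is the undersmoothing condition of [9]. The variance has the product-limit form. It differs from the variance in [9], whose estimator exploits the independence of $T$ and $X$.

Put $t_n=1/\log n$ and
$$\hat V=\frac1{N_{H_x}}\sum_{i:X_i\in H_x}W_i^2\mathbf 1\{Y_i\le\hat\xi_n(x)\},\qquad
\hat\lambda=\frac{\hat\Lambda_{H_x}(\hat\xi_n(x)+t_n)-\hat\Lambda_{H_x}(\hat\xi_n(x)-t_n)}{2t_n}.$$

**Corollary 1.** *Under the assumptions of Theorem 2, for every $z>0$, the interval*
$$\hat\xi_n(x)\pm z\,\hat\lambda^{-1}(\kappa\hat V/N_{H_x})^{1/2}$$
*contains $\xi(x)$ with probability tending to $\mathbb P(|\mathcal N(0,1)|\le z)$.*

The last result shows that the threshold cannot be lowered. Let $\mathcal P_\nu$ consist of the laws in $\mathcal P$ for which $v^*\equiv1$, $Y\ge1$ and $\inf_xG(1|x)\ge\nu/4$.

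**Theorem 3.** *Suppose $\sigma<\rho$. There are $M_0,\nu_0,c>0$, depending only on $p,d,\beta,s_1,s_2$, with the following property. If $M\ge M_0$, $n$ is large, $x_0\in[0,1]^d$ and $n^{-(\rho-\sigma)/(1+\rho)}\le\nu\le\nu_0$, then every estimator $\check\xi_n$ satisfies*
$$\sup_{\mathcal P_\nu}\mathbb P\{|\check\xi_n-\xi(x_0)|\ge c\,(n\nu)^{-\rho}\}\ge\tfrac14 .$$
*In particular, the minimax error over $\mathcal P$, even at one point, is at least of order $n^{-\rho(1+\sigma)/(1+\rho)}$. This exceeds $n^{-\rho}$ by a power of $n$.*

**Remark 3.** In $\mathcal P_\nu$, subjects with $T\le1$ escape selection, and there may be only of order $n\nu$ of them. The quantity $(n\nu)^{-\rho}$ is the usual pointwise rate for a complete sample of that size. Below the threshold, the remaining subjects cannot bring the worst-case error under this order. Above it, the bound of Theorem 1 does not depend on $\nu$.

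**Remark 4.** At $\sigma=\rho$, Theorem 1 gives $n^{-\rho}$ up to a power of $\log n$. For $\sigma<\rho$ our two bounds do not match, so the exact rate there is left open. We do not determine the threshold when $s_1>1$ or $s_2>s_1$. The value of $k$ is chosen for the proofs and is not a practical recommendation.

## 5. Examples

### 5.1. Independent truncation

Consider the model of [9] with a bounded response, on a cube where the covariate density is positive. Then A1–A4 hold with $\beta=2$, $s_1=s_2=1$, and $L$ a multiple of the indicator of the range of $Y$. Under A5,
$$b_n=O\big(h^2+(nh^d)^{-1/2}\big),$$
so Theorem 1 gives the bound (1). The same bound holds when $T$ depends on $X$, as long as A1–A4 hold with these exponents.

### 5.2. Irregular shape and entry rate

Let $1-F(y|x)=(1-p)^{(y/\xi(x))^{a(x)}}$ for $y\ge0$, where $\xi$ is positive and $C^2$ and $\min a>1$. Let $T$ be exponential with rate $\mu(x)>0$. Suppose that $a$ and $\mu$ are $s$-Hölder and that A1 holds.

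Both supports start at zero, and the joint density need not be differentiable in $x$. Near zero, $G(y|x)\asymp y$, and we may take $L(y)\asymp y^{\min a-1}|\log y|$. At infinity, $L$ may be taken to decay exponentially. Thus A2–A4 hold for some $M$, and the rate $(\log n/n)^{2/(4+d)}$ is attained if $s>d/(d+4)$. For $d=1$ this means $s>1/5$.

## 6. Auxiliary results and proofs

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p,d,\beta,s_1,s_2,M,D,\varepsilon$, and $n$ is taken large. An event has *overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$, uniformly over $\mathcal P$.

We use two standard inequalities. By Bernstein's inequality, a sum of independent centred variables, each bounded by $B$ and with total variance $v$, is at most $\sqrt{2vt}+Bt$ in absolute value with probability at least $1-2e^{-t}$.

Next, consider $N\le n$ iid subjects, with at-risk probability $c(y)$ and at-risk proportion $\hat c(y)$. The sets $\{(t,y'):t\le y\le y'\}$ form a VC class. The Vapnik–Chervonenkis relative deviation inequalities [1, Theorem 5.1], at confidence level $1-e^{-\log^2n}$, give with overwhelming probability
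$$|\hat c(y)-c(y)|\lesssim\log n\sqrt{c(y)/N}+(\log n)^2/N\qquad\text{for all }y.\tag{5}$$

For a window with centre $x_0$, write $G_0=G(\cdot|x_0)$ and $\tau=\xi(x_0)+1/(2M)$.

**Lemma 1.** *For $x,x'$ in the window and $y\le\tau$:*

*(a) $|\xi(x)-\xi(x')|\lesssim|x-x'|^{s_1}$;*

*(b) $C(y|x)\asymp\bar C(y)\asymp G_0(y)$ and $|C(y|x)-C(y|x')|\lesssim G_0(y)|x-x'|^{s_2}$;*

*(c) $\lambda(y|x)\lesssim L(y)$ and $|\lambda(y|x)-\lambda(y|x')|\lesssim L(y)|x-x'|^{s_1}$;*

*(d) if $|y-\xi(x_0)|\le1/(2M)$, then $G_0(y)\asymp1$ and $\lambda(y|x)\asymp1$.*

**Proof.** By A4, $\int L\le M$. Hence $|F(y|x)-F(y|x')|\le M|x-x'|^{s_1}$ on the whole cube, and A2 gives (a).

By A2, $1-F(\tau|x_0)\ge1/(2M^2)$. So $1-F(\tau|\cdot)\gtrsim1$ on a ball of fixed radius around $x_0$. This gives (c).

Jensen's inequality and A4 give $\alpha\ge1/M$. By A3, $G(y|x)\asymp G_0(y)$ on the whole cube, and $\alpha$ is $s_2$-Hölder because $s_2\le s_1$. Thus $C(y|\cdot)\lesssim G_0(y)$ everywhere, with the reverse inequality on the ball just mentioned. On that ball, each of the three factors of $C$ has relative increments $O(|x-x'|^{s_2})$. Together with A1 this proves (b).

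In (d) we have $1/(2M^2)\le F(y|x_0)\le MG_0(y)$ by A2 and A4. The claim on $\lambda$ follows from (a) and A2. ∎

By (5), with overwhelming probability $\bar C_n\asymp\bar C$ on $S$ and $\bar C\le2u_n$ off $S$. Until the proof of Theorem 3, we condition on the observations set aside and assume that this event holds. All bounds are uniform in those observations. Now $S$ and $\delta(\cdot)$ are deterministic, and for $y\le\tau$,
$$G_0(y)\gtrsim u_n\ \text{ and }\ n\delta(y)^dG_0(y)\asymp k\quad(y\in S),\qquad G_0(y)\lesssim u_n\quad(y\notin S).\tag{6}$$

Fix a bin $H$ and a Borel function $g$ with $\|g-\xi\|_H\le1/(4M)$. By Lemma 1(a), $|g-\xi(x_0)|\le1/(2M)$ on $H$. Put
$$\varphi(x,y)=\mathbf 1\{x\in H,\ y\in S,\ y\le g(x)\},\qquad S_\tau=S\cap(-\infty,\tau].$$
For $x\in H$ and $y\in S_\tau$, define the pooled at-risk probability and the pooled hazard by
$$\tilde C(x,y)=\mathbb E[C(y|X_1)\,|\,X_1\in Q(x,y)],$$
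$$\lambda_g(x,y)=\frac{\mathbb E[\varphi(X_1,y)\lambda(y|X_1)C(y|X_1)\,|\,X_1\in Q(x,y)]}{\tilde C(x,y)} .$$
Then $\tilde C\asymp G_0$ and $0\le\lambda_g\lesssim L$. Set $\eta_i(g)=0$ if $X_i\notin H$, and otherwise
$$\eta_i(g)=\frac{\varphi(X_i,Y_i)}{\tilde C(X_i,Y_i)}-\int_{S_\tau}\Big(\frac{R_i(y)}{\tilde C(X_i,y)}-1\Big)\lambda_g(X_i,y)\,dy,$$
where the first term is zero when $\varphi$ vanishes.

The integral is bounded, by A4. It has mean zero given $X_i\in H$, because $\tilde C(\cdot,y)$ and $\lambda_g(\cdot,y)$ are constant on cells. Since $Y_i$ has conditional density $\lambda C\lesssim LG_0$ on $(-\infty,\tau]$,
$$|\eta_i(g)|\lesssim1/u_n,\qquad \mathbb E[\eta_i(g)^2\,|\,X_i\in H]\lesssim1 .\tag{7}$$

A single weight $W_i$ has only logarithmic relative accuracy. The next lemma shows that the nonlinear errors cancel across cells.

**Lemma 2.** *With overwhelming probability,*
$$\Big|\sum_iW_i\varphi(X_i,Y_i)-\sum_i\eta_i(g)\Big|\lesssim\sqrt{nh^d/\log n}.$$

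**Proof.** The function $\delta(\cdot)$ takes $O(\log n)$ values on $S_\tau$. Fix one of them, $\delta$, and put
$$B=\{y\in S_\tau:\delta(y)=\delta\},\qquad w=k/(n\delta^d).$$
By (6), $G_0\asymp w$ on $B$ and $u_n\lesssim w\lesssim1$. The bin contains at most $nh^dw/k$ dyadic cubes of side $\delta$.

Condition on the cube of side $\delta$ in which each $X_i$ falls. With overwhelming probability, every such cube in $H$ contains $N\asymp k/w$ observations, and we assume this. Different cubes are now independent, and the observations within a cube are iid.

Fix one cube $Q$. Let $c=\tilde C$ be its at-risk probability, $\hat c$ its at-risk proportion, and $\Delta=\hat c/c-1$. Let $\mu_i$ be the measure with mass $\varphi(X_i,Y_i)\mathbf 1_B(Y_i)$ at $Y_i$, and let $\hat\mu$ be the average of the $\mu_i$ in $Q$. Their common mean is $\mu(dy)=\mathbf 1_B\lambda_gc\,dy$. By A4, $\mu(\mathbb R)\lesssim w^2$. So the binomial variable $J=N\hat\mu(\mathbb R)$ has mean $O(kw)$.

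The contribution of $(B,Q)$ to the difference in the lemma is
$$\Xi_Q=N\int\Big(\frac1{\hat c}-\frac1c\Big)d\hat\mu+N\int\frac\Delta c\,d\mu
=-N\int\frac\Delta c\,d(\hat\mu-\mu)+N\int\frac{\Delta^2}{(1+\Delta)c}\,d\hat\mu .\tag{8}$$

*Mean.* Given $O_i$, the count $N\hat c(Y_i)$ is distributed as $1+\mathrm{Bin}(N-1,c(Y_i))$. We have the exact identity
$$\mathbb E\,\frac{N}{1+\mathrm{Bin}(N-1,c)}=\frac{1-(1-c)^N}{c}.$$
Hence $\mathbb E\,\Xi_Q=-N\int(1-c)^Nc^{-1}d\mu$. This is $O(n^{-a})$ for every $a$, since $Nc\asymp k$ on $B$.

*Size.* By (5) and Bernstein's inequality, there is an event $\mathcal G_Q$ of overwhelming probability, depending only on the data in $Q$, on which
$$\sup_B|\Delta|\lesssim k^{-1/2}\log n,\qquad J\lesssim kw+\log^2n .$$
Both $k$ and $1/w$ are $O(\sqrt{nh^d})$. So, on $\mathcal G_Q$,
$$|\Xi_Q|\lesssim\frac{\log n}{w\sqrt k}(J+kw)\lesssim(\log n)^3\sqrt{nh^d/k}.$$
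In all cases $|\Xi_Q|\lesssim n^2$. Therefore $\mathbb E[\Xi_Q\mathbf 1_{\mathcal G_Q}]$ is also $O(n^{-a})$ for every $a$.

*Variance.* The first term on the right of (8) equals $-N^{-1}\sum_{i,j}\chi_{ij}$, where
$$\chi_{ij}=\int (R_j-c)\,c^{-2}\,d(\mu_i-\mu).$$
For $i\ne j$, $\chi_{ij}$ is centred given either observation. The off-diagonal part thus has second moment at most
$$2\,\mathbb E\chi_{12}^2\le2\int c^{-3}d\mu\lesssim1/w.$$
On $\mathcal G_Q$, the diagonal part and the last term of (8) are together $O\{(J+kw)\log^2n/(kw)\}$. Since $\mathbb E(J+kw)^2\lesssim kw+(kw)^2$, we obtain
$$\mathbb E[\Xi_Q^2\mathbf 1_{\mathcal G_Q}]\lesssim(\log n)^4/w .$$

The independent variables $\Xi_Q\mathbf 1_{\mathcal G_Q}$ therefore have total variance $O(nh^d\log^4n/k)$. Bernstein's inequality with $t=\log^2n$ gives, with overwhelming probability,
$$\Big|\sum_Q\Xi_Q\Big|\lesssim(\log n)^5\sqrt{nh^d/k}.$$
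Remove the conditioning on the cubes, sum over the values of $\delta$, and use $k=(\log n)^{13}$. ∎

Put
$$m(g)=\mathbb E[\eta_1(g)|X_1\in H],\qquad \delta_0=(k/n)^{1/d},\qquad \epsilon_n=\int_{(-\infty,\tau]\setminus S}L/G_0 .$$
Then $\epsilon_n\le M$. For a fixed law, $\epsilon_n\to0$ by (6), A3, A4 and dominated convergence.

**Lemma 3.** *We have $|m(g)-\Lambda_H(g)|\lesssim b_n+u_n\epsilon_n+\delta_0^{s_2}\|g-\xi\|_H$.*

**Proof.** By (6), the times outside $S$ contribute $O(u_n\epsilon_n)$ to $\Lambda_H(g)$. The rest of the difference is
$$\int_{S_\tau}\mathbb E\Big[\mathbf 1\{y\le g(X_1)\}\,\lambda(y|X_1)\Big(\frac{C(y|X_1)}{\tilde C(X_1,y)}-1\Big)\,\Big|\,X_1\in H\Big]dy .\tag{9}$$
The last factor is $O(\delta(y)^{s_2})$ and has mean zero on each cell.

For $y$ between $g(x)$ and $\xi(x)$, Lemma 1(d) and (6) give $\lambda\lesssim1$ and $\delta(y)\lesssim\delta_0$. Replacing $g$ by $\xi$ therefore changes (9) by $O(\delta_0^{s_2}\|g-\xi\|_H)$.

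Now take $g=\xi$. We may subtract from $\phi_y(x)=\mathbf 1\{y\le\xi(x)\}\lambda(y|x)$ its cell average without changing (9). Let $x'\in Q(x,y)$. If the indicators at $x$ and $x'$ agree, Lemma 1(c) applies. If they differ, $y$ lies between $\xi(x)$ and $\xi(x')$, and Lemma 1(a), (d) apply. Thus, for a constant $K$,
$$|\phi_y(x)-\phi_y(x')|\lesssim L(y)\delta(y)^{s_1}+\mathbf 1\{|y-\xi(x)|\le K\delta_0^{s_1}\}.$$
So (9) is bounded in absolute value by a multiple of
$$\int_{S_\tau}L(y)\delta(y)^{s_1+s_2}dy+\delta_0^{s_1+s_2}.$$
Since $\delta(y)\le1$, (6) gives $\delta(y)^{s_1+s_2}\lesssim b_n/G_0(y)$. Assumption A4 completes the proof. ∎

**Proof of Proposition 1.** With overwhelming probability $N_H\asymp nh^d$ and, by Lemma 2,
$$\hat\Lambda_H(g)-m(g)=\frac1{N_H}\sum_i\{\eta_i(g)-m(g)\mathbf 1_H(X_i)\}+O\big((nh^d\log n)^{-1/2}\big).\tag{10}$$
The summands are iid and centred. By (7) and Bernstein's inequality, their sum is $O(\sqrt{nh^d\log n}+u_n^{-1}\log n)$ with probability at least $1-n^{-5}$. By A5,
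$$u_n\le\sqrt{\log n/(nh^d)}\le\log n/(nh^du_n).$$
Lemma 3 now gives the result. ∎

**Proof of Theorem 1.** Put $r_n=\sqrt{\log n/(nh^d)}+h^\beta+b_n$. By (3) and Lemma 1(d), $\{\Lambda_H(\xi+t)-q\}/t\asymp1$ for $0<|t|\le1/(4M)$. Proposition 1 therefore gives constants $c_1,c_2,c_3>0$, independent of $t$, such that
$$c_1|t|-c_3r_n\le\operatorname{sign}(t)\{\hat\Lambda_H(\xi+t)-q\}\le c_2|t|+c_3r_n\tag{11}$$
with probability at least $1-n^{-4}$.

Let $g_x^*$ be the Taylor polynomial of $\xi$ at $x$ of degree $\ell$, so that $\|g^*_x-\xi\|_{H_x}\le c_4h^\beta$. There are at most $\delta_*^{-d}\le n$ bins in all. With probability at least $1-n^{-2}$, (11) holds for all of them at $t=\pm c_4h^\beta$ and $t=\pm K_1r_n$, where $K_1$ is chosen below. We work on this event.

By monotonicity, $|\hat\Lambda_H(g_x^*)-q|\lesssim r_n$ for each bin of $H_x$. Since $\hat g_x$ minimizes (4),
$$|\hat\Lambda_H(\hat g_x)-q|\le c_5r_n\quad\text{for each bin of }H_x,\tag{12}$$
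where $c_5$ does not depend on $K_1$.

Suppose that $\|\hat g_x-g_x^*\|_{H_x}>2(K_1+c_4)r_n$. By the choice of $D$, there is a bin on which either $\hat g_x\ge\xi+K_1r_n$ throughout or $\hat g_x\le\xi-K_1r_n$ throughout. On that bin, monotonicity and (11) give
$$|\hat\Lambda_H(\hat g_x)-q|\ge(c_1K_1-c_3)r_n.$$
This contradicts (12) when $K_1>(c_3+c_5)/c_1$.

As $g_x^*(x)=\xi(x)$, the probability bound follows. If $\sigma>\rho$, then $b_n=o(n^{-\rho})$, and the Borel–Cantelli lemma gives the last assertion. ∎

**Proof of Theorem 2.** Work in the window $H_x$, with centre $x_0$, and put $\lambda_0=\lambda(\xi(x)|x)=f(\xi(x)|x)/(1-p)$. For $X_i\in H_x$ define
$$\zeta_i=\frac{\mathbf 1\{Y_i\le\xi(X_i)\}}{C(Y_i|X_i)}-\int_{-\infty}^{\xi(X_i)}\frac{R_i(y)\lambda(y|X_i)}{C(y|X_i)}\,dy .$$
Given $(X_i,T_i)$, the process $\mathbf 1\{Y_i\le t\}-\int_{-\infty}^tR_i(y)\lambda(y|X_i)\,dy$ is a martingale, and $\zeta_i$ is an integral with respect to it. Hence $\mathbb E[\zeta_i|X_i]=0$ and $\mathbb E[\zeta_i^2|X_i]=V(X_i)$. By Lemma 1 and A4, $V$ is continuous.

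The integral in $\zeta_i$ is bounded, and for Borel sets $A\subset(-\infty,\tau]$,
$$\mathbb E\big[\mathbf 1_A(Y_i)\,C(Y_i|X_i)^{-2}\,\big|\,X_i\big]\lesssim\int_AL/G_0 .\tag{13}$$
Taking $A=\{y\le\tau:G_0(y)\le t\}$ with $t\downarrow0$ shows that $\zeta_i^2$ is uniformly integrable given $X_i$. By Lindeberg's theorem, the variables
$$Z_H=\frac1{u_nN_H}\sum_{i:X_i\in H}\zeta_i,\qquad H\text{ a bin of }H_x,$$
converge jointly to independent $\mathcal N(0,D^dV(x)/v^*(x))$ variables.

Next we claim that, whenever $\|g-\xi\|_H\to0$,
$$\mathbb E[\{\eta_1(g)-q-\zeta_1\}^2\,|\,X_1\in H]\to0.\tag{14}$$
Indeed, $\tilde C/C\to1$ uniformly. Let $I_n$ be an interval shrinking to $\xi(x)$ that contains the values of $g$ and $\xi$ on $H$. For $y\in S_\tau\setminus I_n$ and $z\in H$, Lemma 1(c) gives, uniformly,
$$\lambda_g(z,y)=\mathbf 1\{y\le\xi(z)\}\lambda(y|z)+o(1)L(y).$$
The integral of $L/G_0$ over $I_n\cup((-\infty,\tau]\setminus S)$ tends to zero. Consequently $\int_{S_\tau}\lambda_g\,dy\to q$ uniformly, and the integrals containing $R_1$ in $\eta_1(g)$ and $\zeta_1$ differ by $o(1)$. The difference of the remaining terms tends to zero in mean square by (13). This proves (14).

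Let $\gamma$ be a fixed continuous function on $[-\frac12,\frac12]^d$, with bin averages $\bar\gamma_H$, and take $g=\xi+u_n\gamma((\cdot-x_0)/h)$. The continuity assumptions give $\Lambda_H(g)-q=u_n\{\lambda_0\bar\gamma_H+o(1)\}$. The bound of Lemma 3 is $o(u_n)$. With (10) and (14),
$$u_n^{-1}\{\hat\Lambda_H(g)-q\}=Z_H+\lambda_0\bar\gamma_H+o_P(1).\tag{15}$$

Write $g_\theta=g_x^*+u_n\theta^\top U((\cdot-x_0)/h)$, and recall that $\|g_x^*-\xi\|_{H_x}=o(u_n)$. Apply (15) to $\gamma=\theta^\top U\pm t$, with $\theta$ in a finite net and $t>0$ small. By monotonicity, uniformly for $\theta$ in compact sets,
$$u_n^{-1}\{\hat\Lambda_H(g_\theta)-q\}=Z_H+\lambda_0\theta^\top\bar U_H+o_P(1).\tag{16}$$

Let $\hat g_x=g_{\hat\theta}$. Comparison with $\theta=0$ in (4) shows that $\hat\Lambda_H(\hat g_x)-q=O_P(u_n)$ for every bin. Suppose $\|\hat g_x-g_x^*\|_{H_x}>3Ku_n$. The argument used for Theorem 1, together with (15) for $\gamma=\pm K$, then gives a bin with
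$$u_n^{-1}|\hat\Lambda_H(\hat g_x)-q|\ge K\lambda_0-|Z_H|-o_P(1).$$
Letting $K$ grow shows that $\hat\theta=O_P(1)$.

Minimizing the strictly convex quadratic obtained from (16) now yields
$$\hat\theta=-\lambda_0^{-1}\Gamma^{-1}D^{-d}\sum_H\bar U_HZ_H+o_P(1).$$
Its limit is centred normal with covariance $\Gamma^{-1}V(x)/\{\lambda_0^2v^*(x)\}$. Finally,
$$\hat\xi_n(x)-\xi(x)=u_n\hat\theta^\top U((x-x_0)/h)$$
and $|x-x_0|\le\delta_*=o(h)$. ∎

**Proof of Corollary 1.** On the events $\mathcal G_Q$ of Lemma 2, $W_iC(Y_i|X_i)\to1$ uniformly over $X_i\in H_x$ and $Y_i\in S_\tau$. The weak law of large numbers applies by the uniform integrability that follows from (13). For each fixed $t$ near $\xi(x)$ it gives
$$\frac1{N_{H_x}}\sum_{i:X_i\in H_x}W_i^2\mathbf 1\{Y_i\le t\}\xrightarrow{P}\int_{-\infty}^t\frac{\lambda(y|x)}{C(y|x)}\,dy .$$
By monotonicity in $t$, $\hat V\to V(x)$ in probability.

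By Theorem 2, Lemma 1(a) and A5, $\|\hat\xi_n(x)-\xi\|_{H_x}=o_P(t_n)$. For each fixed real $a$, Proposition 1 gives
$$\hat\Lambda_{H_x}(\xi+at_n)=q+a\lambda_0t_n+o_P(t_n).$$
By monotonicity, $\hat\lambda\to\lambda_0$ in probability. Since $N_{H_x}/(nh^d)\to v^*(x)$ in probability, Slutsky's lemma applies. ∎

**Proof of Theorem 3.** We build two mixtures of laws with different quantile curves. The difference between their early failure probabilities is concealed by a correlation between rapid oscillations of $F$ and $G$.

*Step 1: the laws.* Let $c_0,c_1\in(0,1)$ be constants chosen in Step 4. In this proof put
$$\delta=(c_0/n)^{1/d},\quad \epsilon=c_1(n\nu)^{-\rho},\quad h=\epsilon^{1/\beta},\quad b_0=n^{-s_2/d},\quad a_0=\frac{\epsilon}{\nu b_0}.$$
The lower bound on $\nu$ gives $a_0\le n^{-s_1/d}$. Also $h\to0$ and $\delta/h\to0$.

Let $\gamma(x)=\gamma_0((x-x_0)/h)$, where $\gamma_0$ is smooth, takes values in $[0,1]$, is supported in $[-1,1]^d$, and satisfies $\gamma_0(0)=1$.

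Let $\phi(z)=\prod_j\cos(\pi z_j/2)$ on $[-1,1]^d$, and $\phi=0$ elsewhere. With independent uniform signs $\omega_j$, put
$$Z(x)=\sum_{j\in\mathbb Z^d}\omega_j\,\phi(x/\delta-j).$$
Then $\mathbb E_\omega Z=0$, $\mathbb E_\omega Z^2=1$ and $|Z|\le2^d$. The Lipschitz constant of $Z$ is $O(1/\delta)$.

Let $\psi=(2/p)\mathbf 1_{[3,3+p/2]}$. For $|a|\le a_0$ and $|b|\le b_0$, define the following functions of $x$:
$$\theta_0=\nu(1+ab\gamma),\qquad \theta=\theta_0+\nu aZ,\qquad e=\nu(1-b\gamma Z).$$
Take
$$f(y|x)=\theta\,\mathbf 1_{[1,2]}(y)+(1-\theta_0)\mathbf 1_{[3,4]}(y)-\nu aZ\,\psi(y).$$
This is a probability density if $\nu_0$ is small and $n$ is large. Let $G(\cdot|x)$ have density proportional to
$$g(t|x)=e\,\mathbf 1_{[0,1]}(t)+\frac{1-e}{1-\theta}\,\mathbf 1_{[2,3]}(t),$$
and let $X$ have density proportional to $1/\alpha(x)$. Then $X_1$ is uniform. Given $X_1=x$, the pair $(T_1,Y_1)$ has density $g(t|x)f(y|x)\mathbf 1\{t\le y\}$.

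The two hypotheses are $(a,b)=(a_0,\pm b_0)$, each mixed over $\omega$. For small $\nu_0$ the quantile exceeds $3+3p/4$ and equals
$$\xi_\pm(x)=4-\frac{1-p}{1-\nu\mp\epsilon\gamma(x)}.$$
It does not depend on $\omega$, and
$$|\xi_+(x_0)-\xi_-(x_0)|\ge2(1-p)\epsilon.\tag{17}$$

We check the assumptions. Since $\epsilon=h^\beta$, the $\beta$-Hölder constants of $\xi_\pm$ are bounded. Near the quantile, $f=1-\theta_0$. This gives A2.

The functions $aZ$ and $ab\gamma$ have bounded $s_1$-Hölder constants, and $b\gamma Z$ has a bounded $s_2$-Hölder constant. As $s_2\le s_1$, the two mixture weights of $G$ have relative increments $O(|x-x'|^{s_2})$. So A3 holds with $L$ a multiple of $\nu\mathbf 1_{[1,2]}+\mathbf 1_{[3,4]}$.

Finally, $G\ge\nu/4$ on $[1,2]$ and $G=1$ on $[3,4]$, which gives A4. Hence the laws under both hypotheses belong to $\mathcal P_\nu$ once $M$ exceeds some $M_0$ independent of $n$ and $\nu$.

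*Step 2: one observation.* Given $X_1=x$, let $l$ be the likelihood ratio of $(T_1,Y_1)$ with respect to the reference law $a=b=0$.

| Region for $(t,y)$ | Reference probability | $l$ |
|---|---|---|
| $E=[0,1]\times[1,2]$ | $\nu^2$ | $(1-b\gamma Z)(1+ab\gamma+aZ)$ |
| $[0,1]\times[3,4]$ | $\nu(1-\nu)$ | $(1-b\gamma Z)\Big(1-\dfrac{\nu(ab\gamma+aZ\psi)}{1-\nu}\Big)$ |
| $[2,3]\times[3,4]$ | $1-\nu$ | $\Big(1+\dfrac{\nu b\gamma Z}{1-\nu}\Big)\Big(1+\dfrac{\nu aZ(1-\psi)}{1-\theta}\Big)$ |

For large $n$, $1/2\le l\le2$. Let $\|\cdot\|$ denote the $L^2$ norm under the reference law or its products. In Steps 2 and 3, constants depend only on $p$ and $d$.

On the three regions in turn, $\partial_al$ is $O(1),O(\nu),O(\nu)$, while $\partial_bl$ and $l-1$ are $O(1),O(1),O(\nu)$. Hence
$$\|\partial_al\|\lesssim\nu,\qquad\|\partial_bl\|+\|l-1\|\lesssim\nu^{1/2}.\tag{18}$$
The mixed derivative is $O(\nu)$ on the second region and $O(\nu^2)$ on the third. Therefore
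$$\partial_a\partial_bl=\mathbf 1_E\,\Upsilon+l^\circ,\qquad \Upsilon=\gamma(1-Z^2)-2b\gamma^2Z,\qquad\|l^\circ\|\lesssim\nu^{3/2}.\tag{19}$$
The term $ab\gamma$ in $\theta_0$ was chosen so that $\mathbb E_\omega\Upsilon=0$.

*Step 3: one cluster.* Condition on $X_1,\dots,X_n$, whose law is the same under all parameters. Join two points if their distance is less than $2\delta$. Distinct connected components involve disjoint sets of signs, so they are independent under each mixture.

For a component with $m$ points, put $\mathcal L(a,b)=\mathbb E_\omega\prod_{i=1}^ml_i$. In $\partial_a\partial_b\mathcal L$, each term with the two derivatives on different factors has norm $O(2^m\nu^{3/2})$, by (18) and Minkowski's inequality. The same holds for each term containing $l^\circ$ from (19). The remaining terms are
$$\mathbf 1_E(T_i,Y_i)\,\mathbb E_\omega\Big[\Upsilon_i\prod_{j\ne i}l_j\Big]=\mathbf 1_E(T_i,Y_i)\,\mathbb E_\omega\Big[\Upsilon_i\Big(\prod_{j\ne i}l_j-1\Big)\Big].$$
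By (18), each has norm $O(\nu\cdot m2^m\nu^{1/2})$. Thus $\|\partial_a\partial_b\mathcal L\|\lesssim m^22^m\nu^{3/2}$.

The fields $Z$ and $-Z$ have the same law, so $\mathcal L(a,b)=\mathcal L(-a,-b)$. It follows that
$$\mathcal L(a_0,b_0)-\mathcal L(a_0,-b_0)=\frac12\int_{-a_0}^{a_0}\int_{-b_0}^{b_0}\partial_a\partial_b\mathcal L\;db\,da .$$
Since $\mathcal L\ge2^{-m}$, the squared Hellinger distance between the two mixtures on this component satisfies
$$\Big\|\sqrt{\mathcal L(a_0,b_0)}-\sqrt{\mathcal L(a_0,-b_0)}\Big\|^2\le K^m\nu^3a_0^2b_0^2=K^m\nu\epsilon^2,$$
with $K=K(p,d)$. The distance is zero if the component has no point in the support of $\gamma$.

*Step 4: the whole sample.* Let $m_i$ be the size of the component of $X_i$. If $m_i\ge m$, the graph contains a tree on $m$ vertices including $X_i$. By Cayley's formula,
$$\mathbb P(m_i\ge m\,|\,X_i)\le\binom{n-1}{m-1}m^{m-2}(4\delta)^{d(m-1)}\le(3\cdot4^dc_0)^{m-1}.$$
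Choose $c_0$ so that $3\cdot4^dc_0K\le1/2$. Then $\mathbb E[K^{m_i}|X_i]\le2K$.

Squared Hellinger distance is subadditive over independent components. Averaging over the covariates, its value for the two full mixtures is at most
$$2K\,n(2h)^d\,\nu\epsilon^2=2^{d+1}Kc_1^{2+d/\beta}.$$
Choose $c_1$ so that this is at most $1/4$. The total variation distance is then at most $1/2$, so every test errs with probability at least $1/4$ under one of the mixtures.

Apply this to the test that selects whichever of $\xi_\pm(x_0)$ is nearer to $\check\xi_n$. By (17), the theorem follows with $c=(1-p)c_1$. The last assertion is the case $\nu=n^{-(\rho-\sigma)/(1+\rho)}$. ∎
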